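\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Weighted Influences for Maximum Consensus by Edge Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum consensus (MaxCon) asks for the largest subset of the data that one model can fit. Zhang et al.\ (CVPR 2022) expressed the Bernoulli weighted influence of a data point in terms of the structures in the data and their overlaps, and used this to compare inliers with outliers. Their argument counts vertices of the Boolean cube level by level and then uses two inductions. We give a short proof that needs neither. We put opposite weights on the two ends of each edge in a given direction, so that influence becomes a sum over the feasible sets. Expanding one product then gives the single structure, ideal and non-ideal formulas together, for Bernoulli and Hamming measures alike.

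The non-ideal formula of Zhang et al.\ needs a correction: as printed, it fails for a line fitting problem with six points. Our formula holds for arbitrary overlaps and agrees with theirs term by term when no three structures overlap significantly. We also find the exact error of the printed formula, and prove the ordering of influences without assuming that the data are ideal.
\end{abstract}

\section{Introduction}

Fitting a model to data that contain outliers requires a rule for deciding which data to trust. Given data $\{\pmb{x}_i\}_{i=1}^n$, a residual $r$ and a tolerance $\varepsilon>0$, the \emph{maximum consensus} rule is
\begin{equation}\label{maxcon}
\max_{\pmb{\theta},\ S\subseteq\{1,\dots,n\}}|S|
\qquad\text{subject to}\qquad
r(\pmb{x}_i,\pmb{\theta})\leqslant\varepsilon\quad\text{for all } i\in S.
\end{equation}
RANSAC \cite{ransac} approaches this problem by random sampling, with no guarantee of an optimum. Tree search \cite{chin} finds an optimum, but may take exponential time. A third approach \cite{suter,tennakoon,zhang} repeatedly discards a point of large \emph{influence}. This paper concerns the theorem behind that approach.

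\subsection{Influence and consensus maximisation}

Call $S$ \emph{feasible} if some $\pmb{\theta}$ satisfies the constraints in \eqref{maxcon}. Put $f(S)=0$ for feasible $S$ and $f(S)=1$ otherwise. Subsets of feasible sets are feasible, so $f$ is a monotone Boolean function. The influence of point $i$ is the probability that adding $i$ to a random set, or deleting it if present, changes $f$.

Suter et al.\ \cite{suter} and Tennakoon et al.\ \cite{tennakoon} related influences under the uniform measure to the maximal feasible sets, or \emph{structures}. Zhang et al.\ \cite{zhang} extended the analysis to Bernoulli measures. Their Theorem~3.1 treats one structure, by counting vertices in up to five ranges of levels. Their Theorem~3.2 treats structures with small overlaps, by induction on the number of structures. Their most general result, Theorem~3.3, allows large overlaps. It is worked out for two structures, and the general case is left to a second induction that is not written out.

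\subsection{Motivation of this paper}

These arguments track how the boundary between feasible and infeasible sets moves whenever a structure is added. With signed weights there is no need to track it, because everything away from the boundary cancels. Our contributions are:
\begin{itemize}
\item A short proof of an influence formula for any number of structures with any overlaps (Theorem~\ref{thm:main}). The whole argument is the first two proofs in Appendix~\ref{sec:proofs}.
\item A correction to \cite[Theorem 3.3]{zhang}. That statement is false in its printed generality (Section~\ref{sec:counter}). Theorem~\ref{thm:pseudo} gives its exact error, and so covers every instance in which it is true.
\item A direct proof of the ordering of influences, valid also for non-ideal data (Corollary~\ref{cor:order}).
\end{itemize}

The tools are classical. Writing influence as a signed sum is the familiar identity between influences and first-order Fourier coefficients of a monotone function \cite[Section 8.4]{odonnell}; see \cite{dubey} for voting games. It also appears as \cite[Theorem 2.1]{zhang}, where it is used to estimate influences but not to derive the formulas. The closest earlier method is that of Kirsch and Langner \cite{kirsch}, who compute the Banzhaf and Shapley--Shubik indices by inclusion--exclusion over minimal winning coalitions. Our argument is a weighted version of theirs for maximal feasible sets, with the trivially feasible levels split off. The exchange of two points in Corollary~\ref{cor:order} is the usual desirability comparison between voters \cite{isbell}. We claim only the application of these ideas to MaxCon and the resulting correction. No outside result is assumed in the proofs.

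\subsection{Notation}

(1) $[n]=\{1,\dots,n\}$, and vertices of the Boolean cube are identified with subsets of $[n]$. (2) $C^k_l=\binom{k}{l}$, which is zero for $l>k$. (3) $f$ is any monotone Boolean function, and $\F=f^{-1}(0)$ is its family of feasible sets. (4) $p$, with $0\leqslant p<n$, is the model dimension, and $L_{\leqslant p}$ is the family of sets of size at most $p$. As in \cite{zhang}, all these sets are assumed feasible. (5) $\N=\F\setminus L_{\leqslant p}$ is the family of non-trivial feasible sets. (6) For $A\subseteq[n]$, $B_A=\{S\subseteq A:|S|>p\}$. (7) $\one_{\mathcal G}$ is the indicator function of a family $\mathcal G$.

\section{Weighted Influences}

Let $\mu$ be a probability measure on the cube for which $\mu(S)$ depends only on $|S|$. The \emph{weighted influence} of $i$ is
\[
\Inf_i[f]=\mu\{S: f(S)\neq f(S\mathbin{\triangle}\{i\})\}.
\]
The cube is partitioned into \emph{$i$-edges} $\{T,T\cup\{i\}\}$ with $i\notin T$. Write $w_l$ for the measure of such an edge when $|T|=l$. Then $\Inf_i[f]$ is the total measure of the $i$-edges that have exactly one feasible end.

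Give the two ends of each $i$-edge opposite weights,
\begin{equation}\label{sigma}
\sigma_i(T)=w_{|T|},\qquad \sigma_i(T\cup\{i\})=-w_{|T|}\qquad(i\notin T),
\end{equation}
and put $\sigma_i(\mathcal G)=\sum_{S\in\mathcal G}\sigma_i(S)$ for a family $\mathcal G$. We need this sum for three families.

\begin{theorem}[Edge Cancellation]\label{thm:cancel}
We have $\sigma_i(\F)=\Inf_i[f]$, $\ \sigma_i(L_{\leqslant p})=C^{n-1}_pw_p$, and $\sigma_i(B_A)=\varphi_i(A)$ for every $A\subseteq[n]$, where
\begin{equation}\label{phi}
\varphi_i(A):=
\begin{cases}
-C^{|A|-1}_p\,w_p, & i\in A,\\[4pt]
\sum_{l=p+1}^{|A|}C^{|A|}_l\,w_l, & i\notin A.
\end{cases}
\end{equation}
\end{theorem}

Note that $\varphi_i(A)=0$ whenever $|A|\leqslant p$.

\subsection{Bernoulli($q$) weighted influences}

For $0<q<1$ and $\mu(S)=q^{|S|}(1-q)^{n-|S|}$ we write $\Inf^q_i[f]$. Here
\begin{equation}\label{bern}
w_l=q^l(1-q)^{n-l}+q^{l+1}(1-q)^{n-l-1}=q^l(1-q)^{n-l-1}.
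\end{equation}

\subsection{Hamming($k$) weighted influences}

If $\mu$ is uniform on the sets of size $k$, then $w_l=1/C^n_k$ for $l\in\{k-1,k\}$, and $w_l=0$ otherwise.

\section{Analysis of weighted influence}

We state the formulas in increasing generality, numbered as in \cite{zhang}. Appendix~\ref{sec:proofs} proves Theorems~\ref{thm:single}--\ref{thm:main} in a single step. In the next two subsections, $w_l$ is given by \eqref{bern}.

\subsection{Bernoulli($q$) - Ideal case}

\begin{definition}
The \emph{structures}, or non-trivial \emph{upper zeros}, of $f$ are the maximal members $A_1,\dots,A_{n_0}$ of $\N$. Their sizes are $k_s=|A_s|$. An intersection of two distinct structures that has more than $p$ elements is a \emph{pseudo upper zero}. The function $f$ is \emph{ideal} if it has no pseudo upper zero, and \emph{non-ideal} otherwise.
\end{definition}

\begin{theorem}[Ideal Single Structure]\label{thm:single}
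If $n_0=1$, then
\[
\Inf^q_i[f]=
\begin{cases}
(C^{n-1}_p-C^{k_1-1}_p)\,w_p, & i\in A_1,\\[4pt]
C^{n-1}_pw_p+\sum_{l=p+1}^{k_1}C^{k_1}_lw_l, & i\notin A_1.
\end{cases}
\]
\end{theorem}

In particular, every outlier has strictly larger influence than every inlier.

\begin{theorem}[Ideal Multiple Structure]\label{thm:ideal}
If $f$ is ideal, then
\[
\Inf^q_i[f]=\Big(C^{n-1}_p-\sum_{s:\,i\in A_s}C^{k_s-1}_p\Big)w_p
+\sum_{s:\,i\notin A_s}\ \sum_{l=p+1}^{k_s}C^{k_s}_lw_l .
\]
\end{theorem}

\subsection{Bernoulli($q$) - Non-ideal case}

For a non-empty $J\subseteq[n_0]$, let $A_J=\bigcap_{s\in J}A_s$.

\begin{theorem}[Arbitrary Overlaps]\label{thm:main}
For every $f$, ideal or not, and every $i\in[n]$,
\begin{equation}\label{main}
\Inf^q_i[f]=C^{n-1}_pw_p+\sum_{\emptyset\neq J\subseteq[n_0]}(-1)^{|J|-1}\varphi_i(A_J).
\end{equation}
\end{theorem}

The terms with $|J|=1$ come from the structures, and the non-zero terms with $|J|=2$ come from the pseudo upper zeros. Let $P_1,\dots,P_{m_0}$ list the latter, with sizes $\alpha_t=|P_t|$. In our notation,\footnote{In \cite{zhang}, the bit $i_s=1$ means $i\in A_s$, whereas $i_{n_0+t}=0$ means $i\in P_t$. The factor $q^l(1-q)^{n-l-1}$ there is understood to lie inside the sums over $l$.} \cite[Theorem 3.3]{zhang} asserts that $\Inf^q_i[f]$ equals
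\begin{equation}\label{printed}
\begin{aligned}
\Phi_i:={}&C^{n-1}_pw_p+\sum_{s=1}^{n_0}\varphi_i(A_s)-\sum_{t=1}^{m_0}\varphi_i(P_t)\\
={}&\Big(C^{n-1}_p-\sum_{s:\,i\in A_s}C^{k_s-1}_p+\sum_{t:\,i\in P_t}C^{\alpha_t-1}_p\Big)w_p\\
&+\sum_{s:\,i\notin A_s}\ \sum_{l=p+1}^{k_s}C^{k_s}_lw_l
-\sum_{t:\,i\notin P_t}\ \sum_{l=p+1}^{\alpha_t}C^{\alpha_t}_lw_l .
\end{aligned}
\end{equation}
Several pairs of structures can have the same intersection. One may list it once, or once per pair, and the next result allows either reading. In the second reading, $\Phi_i$ is \eqref{main} with the terms $|J|\geqslant3$ left out.

\begin{theorem}[Pseudo Upper Zero Formula]\label{thm:pseudo}
Let $a(S)=|\{s:S\subseteq A_s\}|$ and $b(S)=|\{t:S\subseteq P_t\}|$. Then
\begin{equation}\label{error}
\Phi_i-\Inf^q_i[f]=\sum_{S\in\N}\big(a(S)-b(S)-1\big)\,\sigma_i(S).
\end{equation}
Thus $\Inf^q_i[f]=\Phi_i$ exactly when this sum vanishes. It vanishes for all $i$ and $q$ if $a-b=1$ on $\N$, and in particular if no three structures share more than $p$ points.
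\end{theorem}

The last case includes the two-structure formulas of \cite[Theorem 3.4]{zhang}. To compare two points, no formula for the overlaps is needed. The following is a consequence of Theorem~\ref{thm:cancel} alone.

\begin{corollary}[Ordering]\label{cor:order}
For every $f$, ideal or not, $\Inf^q_i[f]<\Inf^q_j[f]$ holds in each of these cases:
\begin{enumerate}
\item[(a)] every structure containing $j$ contains $i$, and some structure contains $i$ but not $j$;
\item[(b)] $j$ lies in exactly one structure, and $i$ lies in a structure of larger size.
\end{enumerate}
\end{corollary}

For ideal $f$, part (a) is \cite[Corollary 3.2.1]{zhang}. Orderings of this kind for the uniform measure appear in \cite{suter,tennakoon}. Part (b) is a precise form of the principle that larger structures give smaller influences. Section~\ref{sec:reverse} shows that the restriction on $j$ cannot simply be dropped.

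\subsection{Uniform Hamming measure influence}

The proofs of Theorems~\ref{thm:single}--\ref{thm:pseudo} never use the values of $w_l$. All four therefore hold for every measure of Section~2. In particular, \eqref{main} gives the Hamming($k$) influences in the non-ideal case, which \cite{zhang} discusses only informally. Since some $w_l$ may now vanish, Corollary~\ref{cor:order} holds with $\leqslant$ in place of $<$.

\section{Examples with Bernoulli measure}

Both examples fit a line in the plane, with residual $|y-\theta_1x-\theta_2|$ and $p=2$.

\subsection{Three overlapping structures}\label{sec:counter}

Take $\varepsilon=4$ and the six points $(x,x^2)$ with $x\in X=\{-3,-1,0,1,2,3\}$. Label each point by $x$. A line within $4$ of both $(-3,9)$ and $(3,9)$ has height at least $5$ at $x=0$, so $\{-3,0,3\}$ is infeasible. Deleting any one of these three points from $X$ leaves a feasible set:
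\begin{center}
\begin{tabular}{lll}
\toprule
Set & Line & Signed residuals\\
\midrule
$A_1=X\setminus\{-3\}$ & $y=2x$ & $3,\ 0,\ -1,\ 0,\ 3$\\
$A_2=X\setminus\{0\}$ & $y=5$ & $4,\ -4,\ -4,\ -1,\ 4$\\
$A_3=X\setminus\{3\}$ & $y=3-x$ & $3,\ -3,\ -3,\ -1,\ 3$\\
\bottomrule
\end{tabular}
\end{center}
Hence $f(S)=1$ exactly when $S\supseteq\{-3,0,3\}$. The point $1$ never affects $f$, so $\Inf^q_1[f]=0$.

There are three structures of size $5$ and three distinct pseudo upper zeros of size $4$, and all contain the point $1$. Under either reading, \eqref{printed} gives
\[
\Phi_1=(C^5_2-3C^4_2+3C^3_2)\,w_2=q^2(1-q)^3>0 .
\]
So \cite[Theorem 3.3]{zhang} fails here for every $q$. Formula \eqref{main} has one more term, $\varphi_1(\{-1,1,2\})=-w_2$, which restores the value $0$.

\subsection{One point in many small structures}\label{sec:reverse}

Take four collinear points, a point $j$ off their line, and five further pairs of points, each pair collinear with $j$. Choose these $15$ points with distinct abscissae and no other collinear triples. For small $\varepsilon$ the feasible sets are the collinear ones. Then $f$ is ideal, with one structure of size $4$ and five of size $3$.

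At $q=\frac12$, every $w_l$ equals $2^{-14}$. For $i$ in the largest structure, Theorem~\ref{thm:ideal} gives
\[
2^{14}\,\Inf^q_i[f]=91-3+5=93,\qquad 2^{14}\,\Inf^q_j[f]=91-5+(4+1)=91 .
\]
The point $j$ is an outlier to the MaxCon solution, yet has smaller influence than its inliers.

\section{Conclusion}

The weighted influence formulas for MaxCon follow from cancellation along edges and the expansion of one product. This covers ideal and non-ideal data at once, and supplies the higher overlap terms missing from the earlier non-ideal formula.

Two limitations remain. Formula \eqref{main} may have exponentially many terms and presupposes the structures, so it serves analysis rather than computation. Also, our results concern exact influences, and say nothing about the number of samples needed to estimate them.

\appendix
\section{Proofs of theoretical results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:cancel}]
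By \eqref{sigma}, an $i$-edge with both ends in $\mathcal G$ contributes zero to $\sigma_i(\mathcal G)$. It is therefore enough to sum over the \emph{unpaired} members of $\mathcal G$, those whose $i$-neighbour lies outside $\mathcal G$.
\begin{itemize}
\item Since $\F$ is closed under taking subsets, its unpaired members are the lower ends of the $i$-edges with exactly one feasible end. Their weights sum to $\Inf_i[f]$.
\item The unpaired members of $L_{\leqslant p}$ are the $C^{n-1}_p$ sets of size $p$ that avoid $i$. Each has weight $w_p$.
\item If $i\notin A$, no member of $B_A$ contains $i$, so all are unpaired. For each $l>p$ there are $C^{|A|}_l$ of size $l$, each of weight $w_l$.
\item If $i\in A$, flipping $i$ keeps a set inside $A$, so a set can leave $B_A$ only by dropping to size $p$. The unpaired members are thus the $C^{|A|-1}_p$ subsets of $A$ of size $p+1$ that contain $i$. Each has weight $-w_p$.\qedhere
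\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:single}, \ref{thm:ideal} and \ref{thm:main}]
The family $\F$ is the disjoint union of $L_{\leqslant p}$ and $\N=\bigcup_sB_{A_s}$. Also $\bigcap_{s\in J}B_{A_s}=B_{A_J}$. Hence
\[
\one_{\F}=\one_{L_{\leqslant p}}+1-\prod_{s=1}^{n_0}\big(1-\one_{B_{A_s}}\big)
=\one_{L_{\leqslant p}}+\sum_{\emptyset\neq J\subseteq[n_0]}(-1)^{|J|-1}\one_{B_{A_J}} .
\]
Multiply by $\sigma_i$ and sum over the cube. By Theorem~\ref{thm:cancel}, the result is \eqref{main}.

If $f$ is ideal and $|J|\geqslant2$, then $|A_J|\leqslant p$ and so $\varphi_i(A_J)=0$. This leaves Theorem~\ref{thm:ideal}, whose case $n_0=1$ is Theorem~\ref{thm:single}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}]
By Theorem~\ref{thm:cancel},
\[
\Phi_i=\sigma_i(L_{\leqslant p})+\sum_s\sigma_i(B_{A_s})-\sum_t\sigma_i(B_{P_t}),
\qquad
\Inf^q_i[f]=\sigma_i(L_{\leqslant p})+\sigma_i(\N).
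\]
All the families $B_{A_s}$ and $B_{P_t}$ lie in $\N$. A set $S\in\N$ is counted $a(S)-b(S)$ times in the first expression and once in the second, which gives \eqref{error}. If no three structures share more than $p$ points, then $(a(S),b(S))$ is $(1,0)$ or $(2,1)$ for every $S\in\N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Set $w_n=0$, and let $v_l=w_l+w_{l-1}>0$ for $1\leqslant l\leqslant n$. By \eqref{sigma}, $\sigma_i(S)$ equals $w_{|S|}$ if $i\notin S$, and $w_{|S|}-v_{|S|}$ if $i\in S$. Theorem~\ref{thm:cancel} therefore gives
\[
\Inf^q_i[f]=C^{n-1}_pw_p+\sum_{S\in\N}w_{|S|}-M_i,
\qquad M_i:=\sum_{S\in\N:\ i\in S}v_{|S|}.
\]
Only $M_i$ depends on $i$, so we must show $M_i>M_j$.

(a) Let $\tau$ exchange $i$ and $j$. A set $S\in\N$ containing $j$ lies in a structure containing $j$. That structure also contains $i$, and hence contains $\tau(S)$. So $\tau$ maps the sets counted by $M_j$ injectively to sets of the same size counted by $M_i$, and each image lies in a structure containing $j$. A structure that contains $i$ but not $j$ is counted by $M_i$, and by maximality it is not such an image. Thus $M_i>M_j$.

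(b) In a structure of size $k$, the non-trivial subsets through a given point have total $v$-weight
\[
h(k)=\sum_{l=p+1}^kC^{k-1}_{l-1}v_l,
\]
which increases strictly with $k$. If the only structure through $j$ has size $k$, and $i$ lies in one of size $k'>k$, then $M_i\geqslant h(k')>h(k)=M_j$.
\end{proof}

\end{document}
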